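# MAINTAINING ARBITRARY WEIGHTED SUMS OVER DATA STREAMS IN NEAR-OPTIMAL SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sliding window count and an exponentially aged average are two ways of weighting the past of a stream. For additive error, we characterize the memory required by every fixed system of real weights, up to polylogarithmic factors in space and a factor $1+\eta$ in error. Suppose that some randomized algorithm maintains the weighted sums of an $N$-bit stream with error $\delta$ in $S$ bits. We show that linear counters together with a random sample of the stream achieve error $(1+\eta)\delta$ in $S(L/\eta)^{O(1)}$ bits, where $L$ is logarithmic in $N$ and in the ratio of the total absolute weight to $\delta$. A deterministic algorithm meets the same bound. Space means the memory kept between arrivals; tables that depend only on the weights are not charged. When the weights depend only on age and vanish after age $N$, we give a formula for the optimal space in terms of Hankel singular values. It is attained by a linear recurrence and an age-biased sample. Finally, for nonnegative weights and relative error at most a small multiple of $1/\log N$, a generalized exponential histogram is optimal up to polylogarithmic factors in space and a factor $O(\log N)$ in error.

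**Key words.** data streams, sliding windows, time decay, linear filters, space lower bounds

**AMS subject classifications.** 68Q17, 68W20, 68W25, 47B35

## 1. Introduction.

A system that summarizes a data stream must decide how much each past element should count. It may give equal weight to the last $N$ elements and ignore the rest. It may let the weights decay or taper off. It may subtract last week from this week, or correlate the recent past with a known signal. In each case it must report a weighted sum at every instant, and it would like to do so without storing the stream.

Datar, Gionis, Indyk, and Motwani [10] settled the first case. Their exponential histogram counts the 1's in a sliding window with relative error $\epsilon$ in $O(\frac1\epsilon\log^2N)$ bits, and they proved a matching lower bound. They contrast windows with exponential aging, for which one register is enough, and with random sampling, which fails for their problem. They also show that relative error requires linear space once signs are allowed. This leaves a general question. Given a system of weights, how much memory does it require, and which algorithm should be used?

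We answer this question for additive error, up to polylogarithmic factors in space and an arbitrarily small loss in accuracy. Three methods suffice for all weights: keep a few linear counters, sample some elements, and ignore a part of the weights. Whenever no combination of these uses little memory, no other algorithm does.

### 1.1. Motivation, model, and related work.

We write bits as $\pm1$, except in section 5. For 0/1 bits all additive errors are halved.

PROBLEM 1 (WEIGHTEDSUM). *A strictly lower triangular real $N\times N$ matrix $A$ is fixed. Bits $x_1,\dots,x_N$ arrive in order. Just before $x_t$ arrives, estimate $(Ax)_t=\sum_{u<t}A(t,u)x_u$.*

PROBLEM 2 (AGEDSUM). *Real weights $g(1),\dots,g(N)$ are fixed, and $g(a)=0$ for $a>N$. On an unbounded stream of bits, estimate $\sum_{u<t}g(t-u)x_u$ at each time $t$.*

An algorithm has *error* $\delta$ if, for every stream and every time, its estimate is within $\delta$ of the answer with probability at least $2/3$. Its *space* is the number of bits it keeps between arrivals, which we take to be at least one. Its updates and outputs may be arbitrary functions of the time, the memory, the arriving element, and a free random string. In particular, tables computed from the weights are free. Our own algorithms need only fresh coin tosses. We write $S_\delta(A)$ and $S_\delta(g)$ for the least space of an algorithm with error $\delta$.

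Cohen and Strauss [9] reduced every nonnegative nonincreasing $g$ to sliding windows. They obtained better bounds for exponential and polynomial decay. Kopelowitz and Porat [16] improved the bound for polynomial decay and also studied additive error. Ben Basat et al. [5] showed that a window count with additive error $\epsilon N$ takes $\Theta(\frac1\epsilon+\log N)$ bits. Other work treats nonlinear statistics over windows [8] or under particular decay functions [7, 18]. Uznański [21] estimates the correlation of a stream with a fixed pattern by sampling frequencies. We know of no earlier upper and lower bounds that match for every choice of weights.

Li, Nguyen, and Woodruff [17] proved that turnstile algorithms can be replaced by linear sketches. Their argument needs deletions and very long streams, and its conclusion can fail when the streams are restricted [14]. It does not apply here, since each of our coordinates arrives exactly once.

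In control theory, Hankel singular values describe how well one linear system can be approximated by a smaller one [1, 12]. That theory concerns linear approximations and measures error by energy summed over time. We compete with all algorithms and require accuracy at each instant. Section 6.2 shows that the answer is different.

### 1.2. Summary of results.

Let $\|A\|_*$ be the largest sum of absolute values in a row of $A$. For AGEDSUM, read $\|g\|_1$ in its place. Fix $0<\eta\le1/8$, and put
$$L=\lceil\log(2N+\|A\|_*/\delta)\rceil .$$
We write $X\lesssim Y$ if $X\le(L/\eta)^CY$ for an absolute constant $C$.

It helps to see why no single method is enough. Sampling needs about $N^2/\delta^2$ elements for a window count, whereas $O(N/\delta)$ counters suffice. Counters for time intervals are of little use when the weights change sign irregularly, and there sampling can do well. An isolated small weight at a large age is expensive for both methods and is best ignored.

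In section 2, we define a quantity $\Psi_\delta(A)$, the cost of the best division of $A$ among the three methods. We give randomized and deterministic algorithms with error $(1+\eta)\delta$ and space $\lesssim\Psi_\delta(A)$.

Section 3 contains our main result, the matching lower bound. Together, the two sections show that for every $A$ and every $\delta>0$,
$$S_{(1+\eta)\delta}(A)\lesssim\Psi_\delta(A)\qquad\text{and}\qquad\Psi_{(1+\eta)\delta}(A)\lesssim S_\delta(A).$$

In section 4, we turn this into a formula for AGEDSUM. Let $H_g$ be the Hankel matrix with entries $g(i+j-1)$, $i,j\ge1$, and let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. Define
$$\Phi_\delta(g)=1+\min_{\|e\|_1\le\delta}\ \sum_k\min\Big\{1,\frac{\sigma_k(H_{g-e})^2}{\delta^2}\Big\},\tag{1}$$
where $e$ ranges over real sequences supported on $[1,2N]$. The same two inequalities hold with $\Phi$ in place of $\Psi$.

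In section 5, we consider nonnegative weights and relative error $\epsilon\le1/(42\log N)$. Any $S$-bit randomized algorithm can be replaced by a deterministic histogram with $O(S\log^3N)$ buckets and relative error $O(\epsilon\log N)$.

Section 6 gives applications. For instance, a linearly tapered window with additive error $\epsilon N$ takes $\epsilon^{-1/2}$ bits, up to polylogarithmic factors.

Our bounds do not distinguish between different powers of $\log N$. They therefore do not replace the sharp bounds for particular weights in [5, 9, 10, 16].

## 2. Algorithm for WeightedSum.

By padding, assume that $N=2^\ell$ with $\ell\ge1$. A *pair* $Q=(I,J)$ consists of the left and right halves of a dyadic subinterval of $[1,N]$. It *serves* the times in $J$. At most $\ell$ pairs serve a time $t$, and their left halves partition $[1,t-1]$. The submatrices $M[J,I]$ of a strictly lower triangular matrix $M$ are its *blocks*. An unmarked $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

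A *$\delta$-splitting of cost $m$* is a decomposition $A=F+G+E$ into strictly lower triangular matrices with the following properties.

- **P1.** Every block of $F$ has rank at most $m$.
- **P2.** Every pair $Q=(I,J)$ has *rates* $q_Q(u)\ge0$, $u\in I$, with sum at most $m$. Write $q(t,u)=q_Q(u)$ for $t\in J$ and $u\in I$. Then $\sum_uG(t,u)^2/q(t,u)\le\delta^2$ for every $t$, where $0/0=0$.
- **P3.** $\|E\|_*\le\delta$.

Let $\Psi_\delta(A)$ be the least integer $m\ge1$ for which such a splitting exists. Taking $F=A$ shows that $\Psi_\delta(A)\le N$. The part $F$ is handled by counters.

FACT 1. *Suppose that the blocks of $F$ have rank at most $m$ and its entries have magnitude at most $2N(\|A\|_*+\delta)$. Then $(Fx)_t$ can be maintained deterministically, for all $x\in[-1,1]^N$, with error $\eta\delta$ and space $\lesssim m$.*

*Proof.* Write $F[J,I]=UV$, where $U$ has at most $\min(m,N)$ orthonormal columns. During $I$, accumulate the vector $Vx_I$, rounding each summand to a multiple of $\eta\delta/N^3$. Keep it until $J$ ends. Each counter has $O(L+\log\frac1\eta)$ bits and is off by at most $\eta\delta/N^2$. One pair of each size is stored at any time. Multiplying by $U$ and adding over the pairs that serve $t$ gives error at most $\ell\sqrt N\eta\delta/N^2\le\eta\delta$. □

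In a splitting of cost $m\le N$, the entries of $G$ are at most $\delta\sqrt m$ in magnitude and those of $E$ at most $\delta$. Hence Fact 1 applies. Put $p_Q(u)=\min\{1,q_Q(u)/\eta^2\}$.

**Algorithm INSERT.** When $x_u$ arrives:

1. For each pair $Q=(I,J)$ with $u\in I$, update the counters of $Q$.
2. For each such pair, add $(u,x_u)$ to the sample of $Q$ with probability $p_Q(u)$, unless that sample already holds at least $6m/\eta^2+\log(12\ell)$ elements.
3. Discard the counters and sample of every pair whose right half has ended.

The estimate at time $t$ is the estimate of $(Fx)_t$ plus the sum of $G(t,u)x_u/p_Q(u)$ over the samples of the pairs $Q$ that serve $t$.

Without the limit in step 2, the second term has mean $(Gx)_t$, and by P2 its variance is at most $\eta^2\delta^2$. It is thus within $2\eta\delta$ of its mean with probability at least $3/4$. By the Chernoff bound, the probability that one of the relevant samples reaches the limit is at most $1/12$. Ignoring $E$ costs at most $\delta$. The total error is $(1+3\eta)\delta$, and the space is $\lesssim m$.

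### 2.1. Removing the randomness.

We can replace the sample by the perceptron argument [20], applied along a binary merging scheme [6]. Fix $Q=(I,J)$. Put $y_u=\sqrt{q_Q(u)}\,x_u$ and $v_t(u)=G(t,u)/\sqrt{q_Q(u)}$. We need the products $\langle v_t,y\rangle$ for $t\in J$, and we know that $\|v_t\|\le\delta$.

For a dyadic interval $I'\subseteq I$, let $\rho_{I'}^2=\sum_{u\in I'}q_Q(u)$. Let $k=\lceil m\ell^4/\eta^2\rceil$. We *compress* a vector $w$ on $I'$ with $\|w\|\le\rho_{I'}$ as follows. Let $\gamma=\rho_{I'}/\sqrt k$, and let $\hat v_t$ be the restriction of $v_t$ to $I'$, normalized to unit length when nonzero. Start with $w'=0$. While some $t$ has $|\langle\hat v_t,w-w'\rangle|>\gamma$, add $\pm\gamma\hat v_t$ to $w'$, using the sign of this product, and project onto the ball of radius $\rho_{I'}$.

Each step reduces $\|w-w'\|^2$ by at least $\gamma^2$. So $w'$ is described by at most $k$ times and signs.

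Compress each arriving coordinate. Whenever two sibling intervals are complete, concatenate their compressed vectors and compress the result. The norm condition is preserved, and at most $\ell$ descriptions are stored for $Q$. By the Cauchy–Schwarz inequality, all compressions at one interval length change the product with $v_t$ by at most
$$\sum_{I'}\big\|v_t|_{I'}\big\|\,\rho_{I'}/\sqrt k\le\delta\sqrt{m/k}\le\eta\delta/\ell^2.$$
There are at most $\ell$ lengths and at most $\ell$ pairs serving $t$, so $(Gx)_t$ is obtained with error $\eta\delta$. After rescaling $\eta$, we have the following theorem.

THEOREM 1. *For every $A$ and $\delta>0$, counters and samples solve* WEIGHTEDSUM *with error $(1+\eta)\delta$ and space $\lesssim\Psi_\delta(A)$. A deterministic algorithm achieves the same bounds.*

## 3. Lower bounds.

We now show that every algorithm gives rise to a splitting.

THEOREM 2. *For every $A$ and $\delta>0$, $\Psi_{(1+\eta)\delta}(A)\lesssim S_\delta(A)$. Consequently, any randomized algorithm with error $\delta$ and space $S$ can be replaced by either algorithm of Theorem 1, with error $(1+\eta)\delta$ and space $\lesssim S$.*

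Let $S=S_\delta(A)$. It suffices to obtain the factor $1+O(\eta)$. The proof has three steps.

First, a counting argument shows that each block has few directions in which it responds strongly. These directions form $F$. Second, once they are removed, we can superimpose many signals, each aimed at a different time, with little interference between them. The algorithm cannot remember them all, so a typical signal cannot move its answer by much more than $\delta$. Third, convex duality converts this statement into the rates $q$ and the matrices $G$ and $E$.

We begin by passing from bits to real numbers, one binary digit at a time, as at the start of [10, section 4].

LEMMA 1. *There is an algorithm with space $\lesssim S$ that, on each $x\in[-1,1]^N$, estimates all of the $(Ax)_t$ within $(1+\eta)\delta$, except with probability at most $1/(10^4L)$.*

*Proof.* Write $x_u=\sum_{k\ge1}2^{-k}b_{k,u}$ with $b_{k,u}=\pm1$, and keep the first $K=L+\lceil\log\frac1\eta\rceil$ digits. For each digit, run $O(\log(NK))$ independent copies of the optimal algorithm and take medians. Combine the medians with coefficients $2^{-k}$. If all medians are correct, the error is at most $\delta+2^{-K}\|A\|_*$. □

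### 3.1. Removing the strong directions.

Let $B$ be a matrix with $n$ columns. An *$(s,\Delta)$-summary* for $B$ is an $s$-bit encoding of vectors $x\in[-1,1]^n$, with randomness shared by the decoder. For each $x$, the decoder must recover all coordinates of $Bx$ within $\Delta$ with probability at least $3/4$.

Lemma 1 gives a summary for any set of rows of a block $A[J,I]$: feed $x$ during $I$ and zeros at other times, and record the memory at the end of $I$.

Write $\operatorname{rms}(v)$ for the root mean square of the coordinates of $v$, and put $\tau=\sqrt{2\ln4n}$.

LEMMA 2. *Let $B$ have an $(s,\Delta)$-summary. Let $Z$ be an $n\times k$ matrix whose rows have norm at most 1. If $\operatorname{rms}(BZb)\ge2\Delta\tau\|b\|/\sqrt k$ for all $b\in\mathbb R^k$, then $k\le6(s+2)$.*

*Proof.* By Hoeffding's inequality, at least half of the vectors $b\in\{\pm1\}^k$ satisfy $Zb/\tau\in[-1,1]^n$. Fix the randomness so that, for at least a quarter of all $b$, this holds and the summary of $Zb/\tau$ is decoded correctly.

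If two such vectors $b,b'$ have the same summary, then $\operatorname{rms}(BZ(b-b'))\le2\Delta\tau$. Hence $\|b-b'\|^2\le k$, and they differ in at most $k/4$ places. A Hamming ball of this radius contains at most $2^ke^{-k/8}$ vectors. Therefore $2^se^{-k/8}\ge1/4$, which gives the bound. □

Call a matrix $B$ *$\beta$-quiet* if every random vector $y$ satisfies
$$\mathbb E\operatorname{rms}(By)^2\le\beta^2\max_u\mathbb E\,y_u^2 .$$
The next lemma is related to known comparisons between entropy numbers and approximation numbers [13]. Determinant maximization plays a similar role for private linear queries [19].

LEMMA 3. *If $B$ has an $(s,\Delta)$-summary, there is an orthogonal projection $P$ of rank at most $r=6(s+2)$ such that $B-PB$ is $O(\Delta\log2n)$-quiet.*

*Proof.* Let $B$ have $M$ rows, and put $C=\sqrt{(r+1)/M}\,B/(2\Delta\tau)$. Call a positive semidefinite $n\times n$ matrix $\Sigma$ *feasible* if its diagonal entries are at most 1.

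For feasible $\Sigma$, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $C\Sigma C^T$ satisfy
$$\lambda_k<(r+1)/k\qquad\text{for }k>r.\tag{2}$$
Otherwise, let the columns of $V$ be the first $k$ right singular vectors of $C\Sigma^{1/2}$. Then $Z=\Sigma^{1/2}V$ contradicts Lemma 2.

Choose a feasible $\Sigma_0$ that maximizes $\ln\det(\mathrm{Id}+C\Sigma C^T)$, and let $K=C\Sigma_0C^T$. The derivative from $\Sigma_0$ toward any feasible $\Sigma$ is nonpositive. Since $K$ has rank at most $n$, this and (2) give
$$\operatorname{tr}\big((\mathrm{Id}+K)^{-1}C\Sigma C^T\big)\le\operatorname{tr}\big((\mathrm{Id}+K)^{-1}K\big)\le(r+1)(1+\ln n).$$

Let $P$ project onto the eigenvectors of $K$ with eigenvalue at least 1. By (2), its rank is at most $r$. Also $\mathrm{Id}-P\preceq2(\mathrm{Id}+K)^{-1}$. Hence
$$\tfrac1M\operatorname{tr}\big((\mathrm{Id}-P)B\Sigma B^T\big)\le8\Delta^2\tau^2(1+\ln n)$$
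for every feasible $\Sigma$. Apply this to $\Sigma=\mathbb E\,yy^T/\max_u\mathbb E\,y_u^2$. □

### 3.2. Hiding one signal among many.

Let $R$ be a nonempty set of times. Consider numbers $z_t(u)\in[0,1]$ for $t\in R$ and $u<t$. Call this family *$\kappa$-spread* if
$$\sum_{t\in J\cap R}z_t(u)^2\le\kappa\,|J\cap R|\qquad\text{for every pair }(I,J)\text{ and every }u\in I.\tag{3}$$
For a matrix $B$, put $W_t(z)=\sum_u|B(t,u)|\,z_t(u)$.

The following lemma treats all pairs at once. This is what avoids a loss of a factor $\ell$ in the error. It uses the standard direct-sum property of information [3] and a hybrid argument over successive parts of the stream, as in [15].

LEMMA 4. *Let $B$ be strictly lower triangular, and suppose that $B[J\cap R,I]$ is $\beta$-quiet whenever $J\cap R\neq\emptyset$. Suppose that an $s$-bit algorithm estimates $(Bx)_t$ within $\Delta$ with probability at least $0.99$, for each $x\in[-1,1]^N$ and $t\in R$. Put*
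$$k=1024s\ell^2,\qquad\kappa=\frac1k\min\Big\{\frac{\eta^3}{10},\ \frac{\eta^2\Delta^2}{40\ell^2\beta^2}\Big\}.$$
*Then every $\kappa$-spread family has $W_t(z)\le(1+4\eta)\Delta$ for at least half of the times $t\in R$.*

*Proof.* Let $\zeta_t(u)=(1-\eta)\operatorname{sgn}(B(t,u))z_t(u)$. Let clip denote coordinatewise truncation to $[-1,1]$.

A *signal* for a pair $(I,J)$ is a time in $J\cap R$ together with a sign. Given $k$ signals $(t_i,b_i)$, we fill $I$ with the input
$$\operatorname{clip}\Big(\sum_{i=1}^kb_i\,\zeta_{t_i}|_I\Big).$$
The filling is *neutral* if the signals are independent and uniform. It is *planted with $(t,b)$* if the first signal is instead fixed to $(t,b)$.

For $t\in R$, fill the left halves of the pairs that serve $t$, independently of one another. Let $\mu_t^b$ be the joint distribution of the memory at time $t$ and the algorithm's random string when all these fillings are planted with $(t,b)$. Let $\mu_t^0$ be the distribution when all are neutral. Below, $t$ is uniform in $R$ and TV denotes total variation distance.

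*The sign is usually forgotten.* Pass from $\mu_t^b$ to $\mu_t^0$ by making the fillings neutral one at a time, from left to right. Consider the step for a pair $Q=(I,J)$. The fillings before $I$ are already neutral. They belong to the same pairs for all $t\in J$, so their distribution does not depend on $(t,b)$.

Suppose that $I$ is also filled neutrally. Given the random string, the memory at the end of $I$ has at most $s$ bits of information about the $k$ independent signals. By symmetry it has at most $s/k$ bits about the first. By Pinsker's inequality, fixing the first signal changes the joint distribution of memory and random string by at most $\sqrt{s/k}$ in total variation, on average over that signal.

For fixed $(t,b)$, the later fillings have the same distribution on both sides of the step and cannot increase the distance. At most one pair of each size serves $t$. Thus $\mathbb E_{t,b}\operatorname{TV}(\mu_t^b,\mu_t^0)\le\ell\sqrt{s/k}=1/32$, and so $\mathbb E_t\operatorname{TV}(\mu_t^+,\mu_t^-)\le1/16$. At least three quarters of the times in $R$ therefore satisfy
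$$\operatorname{TV}(\mu_t^+,\mu_t^-)\le1/4.\tag{4}$$

*The other signals usually interfere little.* The planted input has the form $x=\operatorname{clip}(b\zeta_t+y)$, where $y$ collects the other signals. On each left half $I$, the distribution of $y$ depends only on the pair. By (3) and the independence of the signs, $\mathbb E\,y_u^2\le k\kappa$. Quietness and the Cauchy–Schwarz inequality give
$$\mathbb E_t\,\mathbb E\,(B\operatorname{clip}y)_t^2\le\ell^2\beta^2k\kappa\le\eta^2\Delta^2/40 .$$
By two applications of Markov's inequality, at least three quarters of the times in $R$ satisfy
$$\Pr\big[\,|(B\operatorname{clip}y)_t|>\eta\Delta\,\big]\le0.1.\tag{5}$$

*A strong signal would reveal its sign.* At least half of the times satisfy both (4) and (5). Fix one, and suppose that $W_t(z)>(1+4\eta)\Delta$.

Since clipping is monotone, each term $bB(t,u)(x_u-\operatorname{clip}y_u)$ is nonnegative. The term equals $(1-\eta)|B(t,u)|z_t(u)$ whenever $|y_u|\le\eta$. This condition fails with probability at most $k\kappa/\eta^2\le\eta/10$. So with probability at least $0.9$, the coordinates where it fails account for at most an $\eta$ fraction of $W_t(z)$. Together with (5), this shows that with probability at least $0.8$,
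$$b\,(Bx)_t\ge(1-\eta)^2W_t(z)-\eta\Delta>\Delta .$$
The output then has sign $b$ with probability at least $0.79$, for both values of $b$. This contradicts (4). □

### 3.3. Constructing the splitting.

*Proof of Theorem 2.* We split the rows of $A$ in rounds. Let $R$ be the set of rows not yet split.

Apply Lemma 3 to every nonempty submatrix $A[J\cap R,I]$. On the rows in $R$, this gives $A=F+B$, where the blocks of $F$ have rank $\lesssim S$ and those of $B$ are $\beta$-quiet with $\beta\lesssim\delta$. The entries of $F$ have magnitude at most $\sqrt N\|A\|_*$.

By Lemma 1 and Fact 1, $(Bx)_t$ can be estimated for $t\in R$ with error $\Delta=(1+2\eta)\delta$ and space $\lesssim S$. So Lemma 4 applies with $1/\kappa\lesssim S$. Put $W=(1+4\eta)\Delta$ and $\Gamma=(1+4\eta)W$. Every $\kappa$-spread family satisfies
$$\frac1{|R|}\sum_{t\in R}\min\{W_t(z),\Gamma\}\le\frac{W+\Gamma}2\le(1-\eta)\Gamma .$$

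The left side is concave in $z$. The nonvacuous constraints (3) are convex and hold strictly for all small $z$. Lagrangian duality therefore gives multipliers $\lambda_Q(u)\ge0$ such that
$$\frac1{|R|}\sum_{t\in R}\Big(\varphi_t+\kappa\sum_u\lambda(t,u)\Big)\le(1-\eta)\Gamma .\tag{6}$$
Here $\lambda(t,u)=\lambda_Q(u)$ for the pair $Q=(I,J)$ with $t\in J$ and $u\in I$, and
$$\varphi_t=\max_{z_t\in[0,1]^{t-1}}\Big(\min\{W_t(z),\Gamma\}-\sum_u\lambda(t,u)z_t(u)^2\Big)\ge0.$$
Call $t$ *good* if its summand in (6) is less than $(1-\eta/2)\Gamma$. By Markov's inequality, at least an $\eta/2$ fraction of $R$ is good.

Fix a good $t$. Put $\theta=2/\eta$ and
$$z_t(u)=\min\Big\{1,\frac{|B(t,u)|}{\theta\lambda(t,u)}\Big\},$$
taking the value 1 when $\lambda(t,u)=0$. We claim that $W_t(z)<\Gamma$. Otherwise, scale $z_t$ down until $W_t(z)=\Gamma$. The inequality $\lambda(t,u)z_t(u)^2\le|B(t,u)|z_t(u)/\theta$ still holds. Hence $\varphi_t\ge(1-\eta/2)\Gamma$, a contradiction.

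Place the entries with $|B(t,u)|>\theta\lambda(t,u)$ in row $t$ of $E$, and the others in row $t$ of $G$. With $q=\theta\lambda/\Gamma$, the claim gives
$$\sum_u|E(t,u)|<\Gamma,\qquad\sum_u\frac{G(t,u)^2}{q(t,u)}<\Gamma^2.$$
Since $\kappa\sum_u\lambda(t,u)<\Gamma$, each pair serving a good time has total rate at most $\theta/\kappa\lesssim S$. Give the other pairs rate zero.

Keep these rows of $F$, $G$, and $E$ for the good times, and remove those times from $R$. After $O(\ell/\eta)$ rounds no row remains. Add up the rates from all rounds. Ranks and total rates grow by at most the number of rounds, and increasing a rate preserves the variance bound in P2. We obtain a $\Gamma$-splitting of cost $\lesssim S$, where $\Gamma=(1+O(\eta))\delta$. The second assertion follows from Theorem 1. □

## 4. Weights that depend only on age.

We now prove formula (1). Assume again that $N$ is a power of two. We use two elementary facts:
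$$\|H_h\|\le\|h\|_1,\qquad\|H_h\|_F^2=\sum_aa\,h(a)^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. We also use the Eckart–Young inequality: if $M-M'$ has rank at most $r$, then $\sum_{k>r}\sigma_k(M)^2\le\|M'\|_F^2$.

The theorem of Adamjan, Arov, and Kreĭn [1] states that a compact Hankel operator $H$ on $\ell_2$ is at operator-norm distance $\sigma_{r+1}(H)$ from some Hankel operator of rank at most $r$. Taking real parts gives the following form.

FACT 2. *For every finitely supported real sequence $g$ and every $r\ge0$, there is a real sequence $f\in\ell_2$ with $\operatorname{rank}H_f\le2r$ and $\|H_{g-f}\|\le\sigma_{r+1}(H_g)$.*

### 4.1. The algorithm.

Let $e$ attain the minimum in (1), and write $d=\Phi_\delta(g)\le N+1$. Let $r\le d$ be the number of singular values of $H_{g-e}$ above $\delta$. Fact 2 gives
$$g=f+h+e,\qquad\operatorname{rank}H_f\le2r,\qquad\|H_h\|\le\delta .$$
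The matrix $H_h$ is the sum of a matrix of rank at most $3r$ and one of squared Frobenius norm at most $d\delta^2$. Hence
$$\sum_aa\,h(a)^2\le3r\delta^2+d\delta^2\le4d\delta^2.\tag{7}$$

Start a new *run* every $N$ steps, let it last $2N$ steps, and answer from the oldest live run. That run has seen every element on which $g$ is nonzero. On the elements it has seen, it handles $f$ and $h$ as follows and ignores $e$.

*The recurrence.* The row space of $H_f$ is spanned by the backward shifts of $f$, so it is invariant under the backward shift. Let the rows of $U$ be an orthonormal basis for it. If $X$ is the forward shift on $\ell_2$, then $UX=TU$, where $T=UXU^T$ has norm at most 1.

Let $w_t=(x_{t-1},x_{t-2},\dots)$ list the elements seen by the run, followed by zeros. Let $v$ be the first column of $U$. The vector $s_t=Uw_t$ has dimension at most $2d$ and satisfies
$$s_{t+1}=Ts_t+x_tv,\qquad\langle f,w_t\rangle=\langle Uf,s_t\rangle .$$
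We have $\|s_t\|\le\sqrt{2N}$ and $\|f\|\le\|g\|_1+2\delta$. Since $\|T\|\le1$, rounding errors accumulate at most additively over the run. Thus $O(L+\log\frac1\eta)$ bits per coordinate give error $\eta\delta$.

When $T$ is diagonalizable, this recurrence is a collection of the aged aggregates discussed in [10, 11], with complex decay rates.

*The sample.* Let $m=4d/\eta^2$ and $p(a)=\min\{1,m/a\}$. Each element enters the sample at age 1. It survives from age $a$ to age $a+1$ with probability $p(a+1)/p(a)$. This is the retention profile of priority sampling [2].

Estimate the contribution of $h$ by summing $h(a)x_{t-a}/p(a)$ over the sample. The estimate is unbiased, and by (7) its variance is at most $\eta^2\delta^2$. The expected sample size is at most $m(1+\ln2N)$. By the Chernoff bound, a limit of $6m(1+\ln2N)+\log(24N)$ elements is reached during a run with probability at most $1/12$. If that happens, the run abandons its sample.

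The total error is at most $(1+3\eta)\delta$ with probability at least $2/3$. Rescaling $\eta$ gives the following theorem.

THEOREM 3. *For every $g$ supported on $[1,N]$ and every $\delta>0$, a linear recurrence and an age-biased sample solve* AGEDSUM *with error $(1+\eta)\delta$ in $O(\Phi_\delta(g)L^2/\eta^2)$ bits.*

### 4.2. Lower bounds.

THEOREM 4. *For every $g$ supported on $[1,N]$ and every $\delta>0$, $\Phi_{(1+\eta)\delta}(g)\lesssim S_\delta(g)$.*

Let $S=S_\delta(g)$. We use only the first $8N$ time steps, to which Lemmas 1 and 4 apply. The following lemma takes the place of Lemma 3.

LEMMA 5. *There are $r\lesssim S$ and $\beta\lesssim\delta$ with $\sigma_{r+1}(H_g)\le\beta$.*

*Proof.* We cut $g$ into dyadic ranges of age, using smooth cutoffs. For $2^j\ge L$, let $\xi_j$ be $2^j$ plus the sum of $L$ independent uniform variables on $\{1,\dots,\lfloor2^j/L\rfloor\}$. Put
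$$\phi_j(a)=\Pr[\xi_j\le a]-\Pr[\xi_{j+1}\le a],\qquad g_j=g\phi_j .$$
Then $\phi_j$ vanishes unless $2^j<a<2^{j+2}$, and only the indices with $2^j<N$ matter. By telescoping, $g-\sum_jg_j$ is supported on ages $O(L)$, so its Hankel matrix has rank $O(L)$. It is therefore enough to show that each $H_{g_j}$ is a matrix of rank $\lesssim S$ plus a matrix of norm $\lesssim\delta$.

Fix $j$, and let $n=2^{j+3}$. Let $C$ be the circulant matrix with $C(t,u)=g_j((t-u)\bmod n)$. After its columns are reversed, the nonzero corner of $H_{g_j}$ is a submatrix of $C$. We will construct a summary for $C$.

Let $\omega=\exp(2\pi i/n)$. Write the $n$-periodic extension of $\phi_j$ as $\sum_{-n/2<k\le n/2}c_k\omega^{ka}$. Clearly $|c_k|\le1$. Taking differences in $a$ gives
$$n\,c_k(1-\omega^{-k})=\mathbb E\,\omega^{-k\xi_j}-\mathbb E\,\omega^{-k\xi_{j+1}}.$$
We have $|1-\omega^{-k}|\ge4|k|/n$. Each uniform summand takes at least $n/(16L)$ values, so its Fourier transform at $k\neq0$ has magnitude at most $8L/|k|$. Consequently
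$$|c_k|\le\frac1{2|k|}\Big(\frac{8L}{|k|}\Big)^L,\qquad\sum_{|k|>16L}|c_k|\le2^{-L}.$$

Divide the $n$ input coordinates of $C$ into eight arcs of length $2^j$. By a cyclic shift, label one arc by $u\in[1,2^j]$ and the rows by $t\in(2^j,2^j+n]$. For these $t$ and $u$, the entry $C(t,u)$ equals $g(t-u)$ times the periodic extension of $\phi_j$ at $t-u$. Indeed, both vanish if $t-u\ge n$. The arc therefore contributes
$$\sum_kc_k\omega^{kt}\sum_ug(t-u)\,\big(x_u\omega^{-ku}\big)$$
to $(Cx)_t$. The terms with $|k|>16L$ total at most $2^{-L}\|g\|_1\le\delta$ in magnitude.

For each remaining $k$, feed the real and imaginary parts of $x_u\omega^{-ku}$ to two copies of the algorithm of Lemma 1, and record their memories. Appending zeros then gives the inner sums for all $t$. At most $528L$ copies are used over the eight arcs, so all are correct with probability at least $3/4$. Thus $C$ has an $(s,\Delta)$-summary with $s\lesssim S$ and $\Delta=O(L\delta)$.

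Suppose that $C$ has $k\ge1$ singular values of size at least $2\Delta\tau$, with $\tau$ as in Lemma 2. Their right singular space is invariant under cyclic shifts. Its orthogonal projection hence has constant diagonal $k/n$. Let the columns of $Z$ be a real orthonormal basis of this space, multiplied by $\sqrt{n/k}$. The rows of $Z$ have norm 1, and $\operatorname{rms}(CZb)\ge2\Delta\tau\|b\|/\sqrt k$. Lemma 2 gives $k\le6(s+2)$, as required. □

*Proof of Theorem 4.* By Lemma 5 and Fact 2, $g=f+h$ with $\operatorname{rank}H_f\le2r$ and $\|H_h\|\le\min\{\beta,\|g\|_1\}$. On the first $8N$ times, put $F(t,u)=f(t-u)$ and $B(t,u)=h(t-u)$ for $u<t$.

Up to the order of their columns, the blocks of $F$ and $B$ are square submatrices of $H_f$ and $H_h$. Thus Fact 1 applies to $F$, and the blocks of $B$ are $\beta$-quiet. As in section 3.3, Lemma 4 applies to $B$, now with $R=[1,8N]$. We have $1/\kappa\lesssim S$, and the bound in its conclusion is $W=(1+4\eta)(1+2\eta)\delta$.

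Let $z(a)\in[0,1]$ be supported on $a<2N$, and suppose that $\sum_az(a)^2/a\le\kappa/2$. The family $z_t(u)=z(t-u)$ is $\kappa$-spread, because for a pair with halves of length $n$,
$$\sum_{t\in J}z(t-u)^2\le\sum_{a<2n}z(a)^2\le\kappa n .$$
More than half of the times have $W_t(z)=\sum_a|h(a)|z(a)$. Hence
$$\sum_az(a)^2/a\le\kappa/2\quad\Longrightarrow\quad\sum_a|h(a)|z(a)\le W.\tag{8}$$

Put $\theta=4W/\kappa$, and take $z(a)=\min\{1,a|h(a)|/\theta\}$ for $a<2N$. Then $z(a)^2/a\le|h(a)|z(a)/\theta$, and this remains true when $z$ is scaled down. If $\sum_a|h(a)|z(a)$ exceeded $W$, we could scale $z$ to bring the sum into $(W,2W]$, contradicting (8). So the sum is at most $W$.

Let $e$ equal $h$ at the ages $a<2N$ with $a|h(a)|>\theta$, and let it be zero elsewhere. We have shown that
$$\|e\|_1\le W,\qquad\sum_{a<2N}a\,(h(a)-e(a))^2\le\theta W\lesssim S\delta^2 .$$

It remains to treat the large ages. Below row $N$, the matrix $H_h$ agrees with $-H_f$. That part has rank at most $2r$ and norm at most $\beta$, so
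$$\sum_{a\ge2N}a\,h(a)^2\le2\sum_{a>N}(a-N)h(a)^2\le4r\beta^2\lesssim S\delta^2.$$

Thus $H_{g-e}=H_f+H_{h-e}$ is a matrix of rank $\lesssim S$ plus a matrix of squared Frobenius norm $\lesssim S\delta^2$. The Eckart–Young inequality gives $\Phi_W(g)\lesssim S$. Since $\Phi_\delta$ is nonincreasing in $\delta$, rescaling $\eta$ completes the proof. □

## 5. Relative error.

We return to the guarantee studied in [10]. In this section the stream consists of 0's and 1's, the entries of $A$ are nonnegative, and the error is relative.

A *bucket* is an arrival time $u$ together with a size $w$ that is a power of two. It contributes $wA(t,u)$ to the estimate at time $t$. These are the buckets of the exponential histogram, and only the rule for combining them will change. The argument is simpler than the preceding ones. It combines Beck's pigeonhole method for partial colorings [4] with binary merging [6]. Wei and Yi [22] earlier related discrepancy to the size of summaries for range counting.

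THEOREM 5. *Let $A$ be nonnegative, and let $\epsilon\le1/(42\log N)$. If a randomized algorithm solves* WEIGHTEDSUM *on 0/1 streams with relative error $\epsilon$ in $S$ bits, then a deterministic algorithm achieves relative error $O(\epsilon\log N)$ with $O(S\log^3N)$ buckets of $O(\log N)$ bits each.*

*Proof.* Fix a time $t_0$. Call two subsets of $[1,t_0]$ *close* if their weighted sums are within a factor $1+3\epsilon$ of each other at every time after $t_0$. Take a maximal family of subsets, no two of which are close.

Run $O(\ell)$ copies of the given algorithm and take medians. Some fixed choice of randomness is then correct at all times for at least half of the family, when each set is followed by zeros. These sets must lead to distinct memories at time $t_0$, since $(1+\epsilon)/(1-\epsilon)\le1+3\epsilon$. The family therefore has at most $2^s$ members, where $s=O(S\ell)$.

Assign to each subset a close member of the family, called its *type*. Sets of the same type have all their future sums within a factor $(1+3\epsilon)^2\le1+7\epsilon$.

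Let $c=6\ell+1$ and $n_0=6cs$. Consider $n>n_0$ buckets at distinct times up to $t_0$, with at most $c$ different sizes. Each subset of the buckets has a list of types, one for each size. There are at most $2^{cs}<e^{n/8}$ such lists. By the bound on Hamming balls used in Lemma 2, two subsets $X,X'$ with the same list differ in more than $n/4$ buckets. Name them so that $|X\setminus X'|\ge n/8$.

Delete the buckets in $X\setminus X'$, and double the sizes of those in $X'\setminus X$. At least an eighth of the buckets disappear. Every future estimate changes by the difference between the contributions of $X'$ and $X$. This is at most $7\epsilon$ times the contribution of all $n$ buckets.

The algorithm gives each arriving 1 a bucket of size 1. It keeps at most $n_0$ buckets for each maximal completed dyadic interval. When two sibling intervals are complete, it unites their buckets and applies the step above until at most $n_0$ remain. Since $(7/8)^6<1/2$, six steps suffice.

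Each part of the stream goes through at most $6\ell$ steps. Hence only $c$ sizes occur, and the estimate lies between $(1-7\epsilon)^{6\ell}$ and $(1+7\epsilon)^{6\ell}$ times the answer. At most $(\ell+1)n_0$ buckets are stored. □

## 6. Applications.

Since $\|H_e\|\le\|e\|_1$, formula (1) implies
$$\#\{k:\sigma_k(H_g)\ge2\delta\}\ \le\ \Phi_\delta(g)-1\ \le\ \sum_k\min\{1,\sigma_k(H_g)^2/\delta^2\}.\tag{9}$$
Below, $\tilde\Theta$ hides factors polylogarithmic in $N$.

### 6.1. Tapered windows.

For a fixed integer $q\ge1$, let
$$g(a)=N^{1-q}\binom{N-a+q-1}{q-1},\qquad1\le a\le N.$$
The case $q=1$ is the sliding window, and $q=2$ is the linearly weighted moving sum.

After its columns are reversed, the nonzero corner of $H_g$ is $N^{1-q}D^{-q}$, where $D$ is the $N\times N$ bidiagonal difference matrix. The matrix $D^q$ differs in at most $q$ rows from its cyclic version, whose singular values are $|2\sin(\pi k/N)|^q$. Interlacing gives $\sigma_k(H_g)=\Theta(N/k^q)$ for $q+2\le k\le N$. By (9) and Theorems 3 and 4,
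$$S_\delta(g)=\tilde\Theta\big((N/\delta)^{1/q}\big)\qquad\text{for }1\le\delta\le N.$$
For $q=1$ this agrees with [5].

### 6.2. Correlation with a sparse signal.

Suppose that $g$ has $K$ nonzero values, all equal to $\pm1$ and all at ages in $(N/2,N]$. Let $\|H_g\|\le\delta\le K/4$.

For every $e$ in (1), we have $\|H_{g-e}\|\le2\delta$ and $\|H_{g-e}\|_F^2\ge\frac N2(K-2\delta)$. It follows that $\Phi_\delta(g)\ge NK/(16\delta^2)$, and (9) gives an upper bound of the same order. Therefore
$$S_\delta(g)=\tilde\Theta(NK/\delta^2)\qquad\text{for }2\|H_g\|\le\delta\le K/8.$$

For random signs, $\|H_g\|\le\max_\alpha|\sum_ag(a)e^{i\alpha a}|=O(\sqrt{K\log N})$ with high probability. Take $K=\lfloor\sqrt N\rfloor$ and $\delta=K/8$. The required space is $\tilde\Theta(\sqrt N)$, although every Hankel singular value is far below $\delta$. At $\delta=K$ the algorithm can simply output zero. Thus formula (1) needs both the small singular values and the minimum over $e$.

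### 6.3. Summaries for linear queries.

Let any list of at most $N/2$ linear queries on $N/2$ bits be fixed. Place the bits in the first half of a stream, and ask the queries during the second half. The proof of Theorem 2, started with $R=(N/2,N]$, uses the memory bound only once the first half has been read. It therefore applies even to summaries computed with unrestricted access to the data.

Hence, if any $S$-bit randomized summary answers each query with error $\delta$, then linear counters and a sample of coordinates achieve error $(1+\eta)\delta$ in $\lesssim S$ bits. Neither the counters' coefficients nor the sampling probabilities depend on the data, so this summary can be built in one pass.

## 7. Conclusion.

For weighted sums with additive error, linear counters, sampling, and ignoring part of the weights account for everything that a streaming algorithm can do, up to a factor $(L/\eta)^{O(1)}$ in space and $1+\eta$ in error. For weights that depend only on age, formula (1) gives the resulting space.

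We have not optimized the logarithmic factors, and a formula that is correct up to a constant factor remains open. We also do not know whether the loss of $\log N$ in the relative error of Theorem 5 can be avoided.
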